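# Optimal Learning in the Limit with Adversarial Disturbances: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Caramanis and Mannor that describes optimal strategies for learning a binary classifier from an adversarially corrupted distribution. Its difficult part says that, against an adversary who can both move points and flip labels, the optimal mixed strategy solves a single linear program. We derive this from one decomposition of measures and one pointwise inequality, without duality theory or a minimax theorem. The proof covers every input space, finite class of classifiers and noise level. The theorem as printed needs three corrections, each of which we justify by an example on four points. In particular, an optimal move-and-flip adversary need not exist. We prove the corrected theorem.

## 1 Introduction

Results on learning with adversarial noise usually bound the error over all data sources. This is so for the work on malicious and nasty noise [KL93, CBDF⁺99, BEK02], and for the recent optimal rates for randomized hypotheses [Bla26, KSTV26]. Caramanis and Mannor [CM08] ask instead which mixture of classifiers is best for the particular corrupted distribution that was observed. Their main result, Theorem 13, collects their Propositions 5, 6, 9 and 12. For each of two noise models, it gives the decision-maker's strategy by a linear program and the adversary's reply by a finite-dimensional maximization. The contribution of this paper is a short proof of that result, in corrected form.

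Nearly all the work in [CM08], the only earlier proof we know, concerns the decision-maker who faces the move-and-flip adversary. The argument builds uncertainty polytopes indexed by subsets of the version space, matches them with consistent measures, and dualizes a linear program for each classifier. We use a single observation in place of these steps. *A consistent distribution is made of mass $1-\eta$ taken from the correctly labelled observations, and mass $\eta$ placed anywhere.* The two parts can be optimized separately and by hand. The resulting formula already has the form of a linear program.

The ingredients are known. Describing total variation through a common part of two measures is classical; see [ABCM12] for its use with contamination. The worst-case expectation over a total variation ball is familiar in distributionally robust optimization; see [RBH19], [KSW24, Proposition 6.13] and [DeB26]. The threshold formula for an upper tail is that of Rockafellar and Uryasev [RU00]. Our Lemma 4 adapts these to the correctly labelled part of the data, and we prove it from scratch. The reduction to finitely many regions and the short flip-only arguments follow [CM08].

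We do not prove Theorem 13 of [CM08] word for word, because three of its assertions are false.

1. It confines the decision-maker to the version space, which can be suboptimal. We solve both the confined and the unconfined problem.
2. Its explicit move-and-flip program can return a suboptimal strategy. Ours is always optimal. For the confined decision-maker, the two have the same solutions whenever the version space agrees on a region of observed mass at least $\eta$.
3. It asserts that the move-and-flip adversary's maximum is attained. This can fail for every optimal decision-maker. We characterize the optimal adversaries, and show that existence is restored if either player accepts an arbitrarily small loss.

Section 2 fixes the model. Section 3 contains the whole proof. Section 4, which the proof does not use, justifies the three corrections.

## 2 Setup and Definitions

We use the model of [CM08], writing a labelled distribution as one measure instead of a triple.

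### 2.1 The Learning Model

Let $\mathcal X$ be a measurable space and $\mathcal H$ a finite set of measurable classifiers $\mathcal X\to\{+,-\}$. Points are drawn from a distribution $\mu$ and labelled by some $h_{\rm true}\in\mathcal H$. The decision-maker outputs a probability vector $\alpha\in\Delta_{\mathcal H}$. Its error under a distribution $\nu$ and a classifier $h$ is

$$
\mathcal E_\nu(h;\alpha)=\int \ell_{h,\alpha}\,d\nu,
\qquad\text{where}\qquad
\ell_{h,\alpha}(x)=\sum_{g\in\mathcal H:\ g(x)\ne h(x)}\alpha_g .
$$

Call two points equivalent if no classifier in $\mathcal H$ separates them, and call the equivalence classes *cells*. There are finitely many cells. On each cell $C$ the loss takes a constant value $\ell_{h,\alpha}(C)$, which is linear in $\alpha$.

### 2.2 The Noise Model

Let $P_{\nu,h}$ be the law of $(x,h(x))$ when $x\sim\nu$, and fix $\eta\in[0,1]$. A *move-and-flip* adversary is a map $T$ on probability measures over $\mathcal X\times\{+,-\}$ such that $\|T(P)-P\|_{TV}\le\eta$ for all $P$. A *flip-only* adversary must also preserve the marginal on $\mathcal X$. The flip-only setup is called $S1$ and the move-and-flip setup $S2$. Any one permitted change $P\mapsto Q$ extends to an adversary by leaving all other measures fixed.

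The decision-maker knows $\mathcal H$, $\eta$ and the setup, and observes $Q=T(P_{\mu,h_{\rm true}})$. Let $\hat\mu$ be the marginal of $Q$ on $\mathcal X$, and write $|\rho|$ for the total mass of a measure $\rho$. The part of the observation that $h$ labels correctly, and the *version space*, are

$$
Q_h(A)=Q\{(x,h(x)):x\in A\},
\qquad
\mathcal F=\{h\in\mathcal H:\ |Q_h|\ge 1-\eta\}.
$$

Let $\wedge$ denote the minimum of two measures. Applying $|a-b|=a+b-2\min(a,b)$ to densities gives $\|P-Q\|_{TV}=1-|P\wedge Q|$. The measure $P_{\nu,h}$ is carried by the graph of $h$. That graph is a copy of $\mathcal X$, on which $P_{\nu,h}$ and $Q$ become $\nu$ and $Q_h$. Hence

$$
\|P_{\nu,h}-Q\|_{TV}=1-|\nu\wedge Q_h|. \tag{2.1}
$$

### 2.3 The Optimization Problems

**Definition 1** *A pair $(\nu,h)$ is* consistent *with $Q$ in $Si$ if an adversary of that setup can map $P_{\nu,h}$ to $Q$. The worst-case error of $\alpha$ is*

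$$
R_i(Q,\alpha)=\sup\{\mathcal E_\nu(h;\alpha):(\nu,h)\text{ is consistent with }Q\text{ in }Si\}.
$$

*A decision rule $D$ is* optimal *if $D(Q)$ minimizes $R_i(Q,\cdot)$ for every $Q$ that has a consistent pair. An adversary $T$ is* optimal against $D$ *if it maximizes the true error $\mathcal E_\mu\big(h_{\rm true};D(T(P_{\mu,h_{\rm true}}))\big)$.*

Consistency is a joint condition on $\nu$ and $h$, as in the example of Section 2.3 and the proof of Proposition 6 in [CM08]. An optimal rule also minimizes the worst error over all distributions, classifiers and adversaries, since that error is $\sup_Q R_i(Q,D(Q))$. In $S1$ the same holds with $\mu$ fixed.

We call the decision-maker *confined* if $\alpha$ must be supported on $\mathcal F$. Every proposition of Section 3 holds for a confined decision-maker with the same proof, after adding the constraints $\alpha_g=0$ for $g\notin\mathcal F$.

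## 3 Optimal Strategies and Worst-Case Noise

We treat the decision-maker in each setup, and then the adversary. Ties in a linear program are broken by any fixed rule that depends only on the data of the program.

### 3.1 The Decision-Maker in $S1$

**Proposition 2** *An optimal rule $D_1^*$ for $S1$ is obtained by solving*

$$
\begin{array}{ll}
\min: & u\\
\text{s.t.}: & u\ge\sum_{g}\alpha_g\,\hat\mu\{g\ne h\}\qquad (h\in\mathcal F),\\
&\alpha\in\Delta_{\mathcal H}.
\end{array}\tag{3.2}
$$

PROOF. A consistent pair must have $\nu=\hat\mu$. Since $Q_h\le\hat\mu$, (2.1) shows that $(\hat\mu,h)$ is consistent exactly when $h\in\mathcal F$. So the least feasible $u$ for a given $\alpha$ is $R_1(Q,\alpha)$. This is continuous in $\alpha$, and attains its minimum on the simplex. □

### 3.2 The Decision-Maker in $S2$

Here the decision-maker faces a robust linear program: minimize $u$ subject to $u\ge\mathcal E_\nu(h;\alpha)$ for all consistent pairs. There are in general infinitely many such pairs.

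**Proposition 3** *In $S2$, the supremum defining $R_2(Q,\alpha)$ and the minimum over $\alpha$ are both attained. An optimal rule $D_2^*$ is obtained by solving the single linear program*

$$
\begin{array}{ll}
\min: & u\\
\text{s.t.}: & u\ge \eta\, s_h+(1-\eta)\,t_h+\sum_C Q_h(C)\,z_{h,C},\\
& s_h\ge \ell_{h,\alpha}(C),\qquad z_{h,C}\ge \ell_{h,\alpha}(C)-t_h,\qquad z_{h,C}\ge0,\\
& \alpha\in\Delta_{\mathcal H},
\end{array}\tag{3.3}
$$

*in the variables $\alpha,u,s,t,z$, where $h$ ranges over $\mathcal F$ and $C$ over the cells.*

By (2.1), the pair $(\nu,h)$ is consistent exactly when some measure of mass $1-\eta$ lies below both $\nu$ and $Q_h$. Equivalently,

$$
\nu=\rho+\tau,\qquad 0\le\rho\le Q_h,\quad|\rho|=1-\eta,\qquad \tau\ge0,\quad|\tau|=\eta. \tag{3.4}
$$

Such a $\nu$ exists exactly when $h\in\mathcal F$. The worst case puts $\tau$ where the loss is greatest, and takes for $\rho$ the costliest part of $Q_h$. The next lemma records the value.

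**Lemma 4** *Let $h\in\mathcal F$ and $f=\ell_{h,\alpha}$. Then*

$$
\max_{\nu:\ (\nu,h)\text{ consistent}}\int f\,d\nu
=\eta\max f+\min_{t\in\mathbb R}\Big[(1-\eta)\,t+\int(f-t)^+\,dQ_h\Big].
$$

*The minimum is attained at every $t$ with $Q_h\{f>t\}\le1-\eta\le Q_h\{f\ge t\}$.*

PROOF. Write $\nu$ as in (3.4). Integrate $f\le\max f$ against $\tau$, integrate $f\le t+(f-t)^+$ against $\rho$, and use $\rho\le Q_h$. For every $t$, this gives

$$
\int f\,d\nu\le\eta\max f+(1-\eta)\,t+\int(f-t)^+\,dQ_h .
$$

A threshold as in the statement exists: among the finitely many values of $f$, take the largest $t$ with $Q_h\{f\ge t\}\ge1-\eta$. (The smallest value satisfies this inequality because $h\in\mathcal F$.) Given any such threshold, let $\rho$ consist of all of $Q_h$ on $\{f>t\}$, together with the fraction of $Q_h$ on $\{f=t\}$ that brings its mass to $1-\eta$. Let $\tau$ be a mass $\eta$ at a maximizer of $f$. For $\nu=\rho+\tau$ the displayed bound is an equality. □

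PROOF (of Proposition 3). Fix $\alpha$ in (3.3). The best choices of $s$ and $z$ are $s_h=\max\ell_{h,\alpha}$ and $z_{h,C}=(\ell_{h,\alpha}(C)-t_h)^+$. Minimizing over each $t_h$, Lemma 4 shows that the least feasible $u$ is $R_2(Q,\alpha)$. The supremum defining $R_2$ is attained, by the lemma and the finiteness of $\mathcal F$. Finally, $R_2(Q,\cdot)$ is a supremum of linear functions with coefficients in $[0,1]$. It is therefore Lipschitz, and attains its minimum on the simplex. □

### 3.3 The Adversary

Put $P=P_{\mu,h_{\rm true}}$. In $S1$ the marginal is always $\mu$, so the output of $D_1^*$ is a function $\alpha(\mathcal F)$ of the version space. Let $\mathcal F_T$ be the version space of $T(P)$.

In $S2$ the program (3.3), including the set $\mathcal F$, depends only on the *cell vector* $q=(Q(C\times\{y\}))_{C,y}$. Write $\beta(q)$ for the output of $D_2^*$, and $p$ for the cell vector of $P$.

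**Proposition 5** **(a)** *In $S1$, the optimal adversaries against $D_1^*$ are the solutions of*

$$
\max_{T\text{ flip-only}}\ \mathcal E_\mu(h_{\rm true};\alpha(\mathcal F_T)), \tag{3.5}
$$

*and a solution $T_1^*$ exists.*

**(b)** *In $S2$, the supremum of the true error against $D_2^*$ is*

$$
\sup\Big\{\mathcal E_\mu(h_{\rm true};\beta(q)):\ q\text{ a probability vector},\ \tfrac12\|q-p\|_1\le\eta\Big\}. \tag{3.6}
$$

*Every feasible $q$ is produced by some adversary. An adversary $T_2^*$ is optimal exactly when it produces a maximizer of (3.6).*

**(c)** *Let $\epsilon>0$. In $S2$, some adversary is within $\epsilon$ of optimal against $D_2^*$. There is also a rule, within $\epsilon$ of optimal at every observation, against which an exactly optimal adversary exists.*

PROOF. (a) The objective is the true error, and it takes finitely many values.

(b) Passing to cell vectors cannot increase total variation, so every adversary produces a feasible $q$. Conversely, let $q$ be feasible. On each set $C\times\{y\}$, rescale $P$ to have mass $q_{C,y}$; if $p_{C,y}=0$, put that mass at one point of the set instead. The resulting $Q$ has cell vector $q$, and $\|Q-P\|_{TV}=\frac12\|q-p\|_1\le\eta$. The objective is again the true error.

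(c) The first claim follows from (b). For the second, take an integer $n\ge|\mathcal H|/\epsilon$. Round the coordinates of $\beta(q)$ down to multiples of $1/n$, and give the leftover weight to one classifier in the support of $\beta(q)$. This moves weight at most $\epsilon$, so it changes every error by at most $\epsilon$. The new rule has finitely many outputs, so the true error attains its maximum. □

Propositions 2, 3 and 5 together give the corrected form of [CM08, Theorem 13].

**Theorem 6** *Let $\mathcal H$ be finite, and let $\mathcal X$, $\mu$, $h_{\rm true}\in\mathcal H$ and $\eta\in[0,1]$ be arbitrary. The decision-maker may be confined or not. The rules $D_1^*$ and $D_2^*$ given by the linear programs (3.2) and (3.3) exist, and are optimal in $S1$ and $S2$ respectively. The optimal adversaries $T_1^*$ and $T_2^*$ against them are exactly those given by the maximizers of (3.5) and (3.6).*

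*Thus $(D_1^*,T_1^*)$ always solves $S1$, and $(D_2^*,T_2^*)$ solves $S2$ whenever (3.6) has a maximizer. In every case, $S2$ has a pair of strategies in which either chosen player is exactly optimal and the other is within any prescribed $\epsilon>0$.*

## 4 Comparison with the Printed Theorem

We first recover the program of [CM08] under a simple condition, and then show that each correction is needed.

### 4.1 The Original Program

For $\alpha$ supported on $\mathcal F$, the robust program in the proof of [CM08, Proposition 6] assigns to each $h\in\mathcal F$ the value

$$
\max\Big\{\int\ell_{h,\alpha}\,d(Q_h+\xi):\ \xi\ge0,\ |\xi|\le\eta,\ (Q_h+\xi)\{g\ne h\}\le1\text{ for all }g\in\mathcal F\Big\}.
$$

Its variables are the masses that $\xi$ gives to the regions cut out by $\mathcal F$. If $Q_h\{g\neq h\}\le1-\eta$ for all $g\in\mathcal F$, the last constraints are redundant and the value is

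$$
\int\ell_{h,\alpha}\,dQ_h+\eta\max\ell_{h,\alpha}. \tag{4.7}
$$

Suppose that all classifiers in $\mathcal F$ agree on a region of $\hat\mu$-mass at least $\eta$. Then the condition above holds. Moreover $Q_h\{\ell_{h,\alpha}>0\}\le1-\eta$, so Lemma 4 with $t=0$ also gives (4.7). This proves that the original program is optimal for the confined decision-maker at every such observation.

The original rule depends only on $\mathcal F$ and the masses $Q_h\{g\ne h\}$, which are functions of $q$. The proof of Proposition 5(b) therefore applies to it as well. Written in those variables, (3.6) becomes the adversary's program (3.12) of [CM08].

### 4.2 Two Examples for the Decision-Maker

From now on $\mathcal X=\{0,1,2,3\}$, and for $i=1,2,3$ the classifier $h_i$ is positive only at the point $i$. For a mixture $\alpha$ of these three, $\ell_{h_i,\alpha}$ equals $0$ at the point $0$, equals $\alpha_j$ at $j\notin\{0,i\}$, and takes its maximum $1-\alpha_i$ at $i$. So for $h=h_i$, expression (4.7) is

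$$
L_i(\alpha)=\sum_{j\ne i}M_{ij}\,\alpha_j,\qquad M_{ij}=\eta+Q(i,+)+Q(j,-). \tag{4.8}
$$

**Confinement can be suboptimal.** Let $\mathcal H$ consist of $h_1,h_2,h_3$ and the all-negative classifier $g$. Take $\eta=0.2$, $Q(0,-)=0.7$, and $Q(i,+)=0.1$ for $i=1,2,3$. Then $\mathcal F=\{h_1,h_2,h_3\}$. In $S1$, a mixture over $\mathcal F$ has worst-case error $\max_i 0.2(1-\alpha_i)\ge2/15$. The classifier $g$ has worst-case error $1/10$.

**The original program can be suboptimal.** The cause is that $Q_h+\xi$ may have total mass above one. Let $\mathcal H=\{h_1,h_2,h_3\}$, $\eta=1/2$, $Q(1,-)=1/2$ and $Q(2,-)=Q(3,-)=1/4$. Then $\mathcal F=\mathcal H$, and every $Q_h\{g\ne h\}$ is at most $1/2$. So the original program minimizes the largest of

$$
L_1=\tfrac34(\alpha_2+\alpha_3),\qquad L_2=\alpha_1+\tfrac34\alpha_3,\qquad L_3=\alpha_1+\tfrac34\alpha_2 .
$$

We have $5L_1+3L_2+3L_3=6$, and all three equal $6/11$ at $\alpha=(3,4,4)/11$. Hence every minimizer has $L_1=6/11$. Its error on the consistent pair $(\hat\mu,h_1)$ is then $\frac34(\alpha_2+\alpha_3)=6/11$. But Lemma 4 with $t=1/3$ shows that the uniform mixture has worst-case error at most $\frac12\cdot\frac23+\frac12\cdot\frac13=\frac12$.

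### 4.3 An Optimal Adversary Need Not Exist

The proof of [CM08, Proposition 12] infers attainment from compactness and piecewise continuity. These do not suffice, since the true error can drop at the moment a classifier enters the version space. In the next example, masses and errors are in percent.

**Proposition 7** *Let $\mathcal H=\{h_1,h_2,h_3\}$, $h_{\rm true}=h_1$ and $\eta=10$, and let $\mu$ give masses $91,1,8,0$ to the points $0,1,2,3$. Against any optimal rule for $S2$, confined or not and with any tie-breaking, the true error has supremum $6$, and no adversary attains it. The same holds against the rule of [CM08].*

PROOF. Every attainable $Q$ has $Q(0,-)\ge81$. By Lemma 4 with $t=0$ and Section 4.1, all the rules in question minimize $\max_{h_i\in\mathcal F}L_i$. The true error is $(1-\alpha_1)+8\alpha_2$, and $h_1\in\mathcal F$ always.

The outcomes other than $(0,-)$, $(1,+)$ and $(2,-)$ have total $Q$-mass at most $10$. The points $1,2,3$ have total mass at most $19$. Thus (4.8) gives

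$$
M_{ij}\ge10,\qquad M_{ij}+M_{ji}\le39,\qquad M_{21}\le20,\qquad M_{23}\le20 .
$$

We claim that if an unconfined minimizer has $\alpha_k>0$, then $h_k\in\mathcal F$ and $L_k$ attains the maximum. Let $i,j$ be the other two indices. Move a small weight $\delta$ from $k$ to $i$ and $j$, in the ratio $M_{ij}:M_{ji}$. Then $L_i$ changes by

$$
\delta\Big(\frac{M_{ij}M_{ji}}{M_{ij}+M_{ji}}-M_{ik}\Big)\le\delta\Big(\frac{39}4-10\Big)<0,
$$

and $L_j$ decreases likewise. This would lower the objective if the claim failed. In particular, the confined and unconfined minimizers coincide. There are now three cases.

*Case $\alpha_2=0$.* The true error is at most $1$.

*Case $\alpha_2>0$ and $\mathcal F=\mathcal H$.* By the claim,

$$
40(1-\alpha_2)\ge2L_2\ge L_1+L_3\ge10(1+\alpha_2).
$$

So $\alpha_2\le3/5$, and the true error is at most $5.8$.

*Case $\alpha_2>0$ and $\mathcal F=\{h_1,h_2\}$.* Here $\alpha_3=0$, and the minimizer equalizes $M_{12}\alpha_2$ and $M_{21}\alpha_1$. The true error is therefore $9M_{21}/(M_{12}+M_{21})$. The classifier $h_3$ mislabels mass at most $Q(1,+)+10$, so $h_3\notin\mathcal F$ forces $Q(1,+)>0$. Hence $M_{12}>10$, and the true error is strictly below $6$.

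Finally, for $0<\epsilon\le1$ the adversary can produce

$$
Q(0,-)=90-\epsilon,\qquad Q(1,+)=\epsilon,\qquad Q(2,+)=10 .
$$

Then $\mathcal F=\{h_1,h_2\}$, and the true error is $180/(30+\epsilon)$. This tends to $6$ as $\epsilon\to0$. □

## 5 Discussion

Both noise models are governed by the overlap identity (2.1). When the marginal is known, it determines the version space. When the marginal is unknown, it also splits each consistent distribution into a retained part and a free part, and the linear program can be read off from that split. The split keeps the total mass equal to one, which is the constraint the original program loses.

Lemma 4 uses only that the loss takes finitely many values. The same argument therefore handles finitely many labels, or a finite output class different from $\mathcal H$, once the cells are refined accordingly. The second extension is of interest because mixtures over $\mathcal H$ itself do not in general achieve the optimal noise rates [Bla26, Claim 2.1].
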